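# CORRECTION, RESTART AND ACCELERATION OF PROXIMAL ALGORITHMS FOR MAXIMAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether a correction step can accelerate the proximal point algorithm. First, we consider all corrections that are Fejér monotone for every maximal monotone operator, allowing unlimited memory and adaptivity. For prescribed proximal parameters $\beta_k$, a smooth strongly convex Bregman kernel and dimension greater than $N$, none of them improves the residual order $(\sum_{k<N}\beta_k^2)^{-1/2}$. For deterministic Euclidean methods with a constant parameter, in dimension at least $N+4$, no choice of the output point improves it either. Second, in the Euclidean case with a constant parameter, $m$ restarts at suitable averages give the residual $O(N^{-1+2^{-m-1}})$, even under a constant relative error tolerance. In high dimension this exponent is optimal for deterministic methods that take relaxed proximal steps between arbitrary restarts. For these methods, $(1+o(1))\log_2\log_2N$ restarts are necessary and sufficient for the optimal rate $O(1/N)$.

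*Key words and phrases:* Maximal monotone operator, prediction-correction method, Fejér monotonicity, restart, lower complexity bound.

## 1. Introduction

Let $T\subset R^n\times R^n$ be a maximal monotone operator, so that

$$\langle x-x',v-v'\rangle\ge0\qquad\text{for all }(x,v),(x',v')\in T.$$

We look for a point $x^*$ with $0\in T(x^*)$, and we assume that one exists. Constraints are included in $T$ through their normal cone. The quality of a pair $(x,v)\in T$ is measured by its *residual* $\|v\|$.

**Assumption 1.1.** *The kernel $h:R^n\to R$ is twice differentiable and $\mu$-strongly convex, and $\nabla h$ is $L$-Lipschitz continuous.*

Write $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. The *Euclidean case* is $h=\frac12\|\cdot\|^2$.

Building on the approximate Bregman iteration of Eckstein [8], Li [12] proposed a method with two steps. The prediction finds $(\tilde x^k,v^k)\in T$ with

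$$\nabla h(\tilde x^k)+\beta_kv^k=\nabla h(x^k)+e^k,\qquad \|e^k\|\le\mu\eta\|x^k-\tilde x^k\|,\tag{1.1}$$

where $\beta_k>0$ and $0\le\eta<1$. It is *exact* if $e^k=0$. The correction chooses $x^{k+1}$ so as to make the profit

$$\Theta_k(x^*)=D_h(x^*,x^k)-D_h(x^*,x^{k+1})$$

large. The stated purpose of this step is acceleration. To find out how much it can achieve, we allow every correction whose profit is nonnegative.

**Definition 1.1.** A *contraction method* is a rule that selects $x^{k+1}$ from $x^0$ and the pairs $(\tilde x^i,v^i)$, $i\le k$, in such a way that $\Theta_k(x^*)\ge0$ for every maximal monotone $T$, every zero $x^*$ of $T$ and every $k$. The rule may depend on $h$, on the prescribed parameters $\beta_k$ and on the total number $N$ of predictions.

**Example 1.** The proximal point algorithm, the algorithm of [12] on $R^n$ and the hybrid proximal extragradient method [18] are contraction methods.

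**Example 2.** The zeros of $T$ lie in the polyhedron

$$C_k=\{z\mid\langle v^i,z-\tilde x^i\rangle\le0,\ i=0,\dots,k\}.\tag{1.2}$$

The Bregman projection of $x^k$ onto $C_k$, or onto any aggregate of these inequalities, gives a contraction method with memory.

In the Euclidean case with constant $\beta_k$, the proximal point algorithm has residual $O(N^{-1/2})$ [4], and planar rotations show that this is sharp [10]. Lower bounds of this order are also known for stationary linear methods with finite memory [9] and for Krasnosel'skii–Mann iterations in normed spaces [6]. They do not cover Example 2, which is in fact faster in every fixed dimension (Remark 3.2).

Anchored methods, which are not contraction methods, attain $O(1/N)$ [11, 13], and this order is optimal [16]. Inexact anchoring with decaying errors is studied in [20]. Under constant relative errors, regularization attains the optimal order up to a logarithm [1]. Restarting at averages gives optimal linear rates under a sharpness condition [2], which we do not assume.

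Our first aim is to show that no contraction method is accelerated. In dimension $n>N$, one linear operator forces the residual order $(\sum_{k<N}\beta_k^2)^{-1/2}$ on all contraction methods simultaneously (Theorem 3.1). For deterministic Euclidean methods with constant $\beta_k$ and $n\ge N+4$, the order $N^{-1/2}$ cannot be improved even by an arbitrary output, such as an average or an extrapolation (Theorem 3.2). Thus the Fejér monotonicity of the proximal centres is itself the obstruction.

Our second aim is to overcome the obstruction with as few exceptional steps as possible. In the Euclidean case with constant $\beta_k$, restarts at well-chosen averages give the following exponents, for every $\eta<1$ (Theorem 4.1).

| number of restarts | $0$ | $1$ | $2$ | $m$ |
|---|---|---|---|---|
| exponent of $1/N$ | $1/2$ | $3/4$ | $7/8$ | $1-2^{-m-1}$ |

In high dimension, each exponent is optimal among deterministic methods that take relaxed proximal steps between restarts, wherever they restart (Theorem 4.2).

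**Remark 1.1.** In Definition 1.1, the operator is seen only through predictions centred at the iterates, and contraction is required for all maximal monotone operators. Methods that use unrestricted trial points, or whose contraction property relies on linearity or on a known bound for $x^*$, are outside this class.

## 2. Preliminaries

We use four classical facts. Every monotone set has a maximal monotone extension. The resolvent $J_{\beta T}=(I+\beta T)^{-1}$ of a maximal monotone $T$ is defined everywhere. The map $T\mapsto2J_T-I$ is a bijection onto the nonexpansive maps of $R^n$. Finally, a nonexpansive map on a subset of a Euclidean space, with values in a Euclidean space, has a nonexpansive extension (Kirszbraun's theorem).

**Lemma 2.1.** *With exact predictions, every contraction method satisfies*

$$\nabla h(x^{k+1})=\nabla h(x^k)-\sum_{i\le k}\alpha_{ki}v^i\tag{2.1}$$

*for some numbers $\alpha_{ki}\ge0$, which may depend on the run.*

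*Proof.* Let $z\in C_k$. The pairs $(\tilde x^i,v^i)$, $i\le k$, together with $(z,0)$, form a monotone set. A maximal extension has the same exact predictions, so the method chooses the same $x^{k+1}$ for it. Hence $\Theta_k(z)\ge0$.

The function $\Theta_k$ is affine with gradient $\nabla h(x^{k+1})-\nabla h(x^k)$, and it is bounded below on the nonempty polyhedron $C_k$. Farkas' lemma gives (2.1). □

The next identity is the two-sequence form of the basic estimate in [18].

**Lemma 2.2.** *Suppose that $\tilde x+v=x+e$ and $x_+=x-v$, and likewise for primed vectors. Then*

$$\|x_+-x'_+\|^2=\|x-x'\|^2-2\langle v-v',\tilde x-\tilde x'\rangle-\|(x-\tilde x)-(x'-\tilde x')\|^2+\|e-e'\|^2.$$

*Proof.* Expand $\|(x-x')-(v-v')\|^2$ and use $x-\tilde x=v-e$ and $x'-\tilde x'=v'-e'$. □

The last lemma combines the transportation formula and the Brøndsted–Rockafellar property of enlargements; see [5, 14].

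**Lemma 2.3.** *Let $\bar x,\bar v$ be the means of $W$ pairs $(\tilde x^i,v^i)\in T$, and define their defect by*

$$\chi=W^{-2}\sum_{i<i'}\langle v^i-v^{i'},\tilde x^i-\tilde x^{i'}\rangle.\tag{2.2}$$

*For every $\Delta>0$ there is $(z,u)\in T$ with $\|u-\bar v\|\le\Delta$ and $\|z-\bar x\|\le\chi/\Delta$.*

*Proof.* For every $(z,u)\in T$,

$$\langle u-\bar v,z-\bar x\rangle=\frac1W\sum_i\langle u-v^i,z-\tilde x^i\rangle-\chi\ge-\chi.$$

If $\chi=0$, maximality gives $(\bar x,\bar v)\in T$. Otherwise put $t=\chi/\Delta^2$ and choose $(z,u)\in T$ with $z+tu=\bar x+t\bar v$. Then $t\|u-\bar v\|^2\le\chi$, which gives both bounds. □

## 3. Convergence rate of contraction methods

We construct an operator whose flow moves the initial point like a travelling pulse. We then show that a correction of the form (2.1) cannot appreciably change the shape of the pulse without increasing its norm. Disturbances behind the pulse are discounted exponentially, an idea familiar from the stability theory of travelling waves [17].

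In this section $c$ and $C$ denote positive absolute constants, which may change from line to line.

Let $\psi$ be the probability density on $R$ proportional to $e^{-\omega^2}/(1+\omega^2)$. Let $\mathcal H$ be the real Hilbert space of square-integrable functions of $\lambda=\mathrm i\omega$ with $f(-\mathrm i\omega)=\overline{f(\mathrm i\omega)}$, where

$$\langle f,g\rangle=\mathcal I[f\bar g],\qquad \mathcal I[f]=\int_R f(\mathrm i\omega)\psi(\omega)\,d\omega.$$

The functions $e^{\lambda t}$, $t\in R$, are unit vectors. They represent the positions of the pulse.

We need two properties of $\psi$. First, $\varphi(t)=\mathcal I[e^{-\lambda t}]$ is a positive multiple of the convolution of $e^{-t^2/4}$ and $e^{-|t|}$. For $t\ge0$, differentiation gives

$$-e^t\varphi'(t)=C\int_0^\infty re^{-r^2/4-r}\big(e^{2\min(t,r)}-1\big)\,dr\ge c\min(t,1).\tag{3.1}$$

Second, let $\Gamma$ be the line $\operatorname{Re}\lambda=2$. Suppose that $f$ is holomorphic near the strip $0\le\operatorname{Re}\lambda\le2$, has polynomial growth there, and satisfies $f(1)=0$. Then $f(\lambda)e^{\lambda^2}/(1-\lambda^2)$ has no pole in the strip. Shifting the contour yields

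$$|\mathcal I[f]|\le C\int_\Gamma|f(\lambda)|e^{-|\lambda|^2}\,|d\lambda|.\tag{3.2}$$

Given $\beta_0,\dots,\beta_{N-1}>0$ and $0<\varepsilon\le1/4$, put

$$\tau=\frac2\varepsilon\Big(\sum_{i<N}\beta_i^2\Big)^{1/2},\qquad b_i=\frac{\beta_i}\tau,\qquad s=\frac{\varepsilon}{2\sqrt N},\qquad \varepsilon_i=b_i+s.$$

Then $\sum_i\varepsilon_i^2\le\varepsilon^2$. Our model operator is multiplication by $(s-\lambda)/\tau$. Its exact Euclidean prediction at $f$, with parameter $\beta_i$, is

$$\Big(\frac f{1-b_i(\lambda-s)},\ -\frac{g_if}\tau\Big),\qquad\text{where } g_i(\lambda)=\frac{\lambda-s}{1-b_i(\lambda-s)}.\tag{3.3}$$

The denominators have real part at least $1/2$ in the strip, and $g_i(1)\ge3/4$. Thus $\ell_i=g_i/g_i(1)$ satisfies $\ell_i(1)=1$ and

$$|\ell_i(\lambda)|\le C|\lambda|,\qquad|\ell_i(\lambda)-\lambda|\le C\varepsilon_i|\lambda|^2\qquad(\lambda\in\Gamma).\tag{3.4}$$

**Lemma 3.1.** *There is an absolute constant $\bar\varepsilon>0$ with the following property. Let $\varepsilon\le\bar\varepsilon$, $P_0=1$ and*

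$$P_{k+1}=P_k+\sum_{i\le k}w_{ki}\ell_iP_i,\qquad w_{ki}\ge0,\qquad\|P_{k+1}\|\le1\qquad(k<N).\tag{3.5}$$

*Then $\|P_k-e^{\lambda\Lambda_k}\|\le C\varepsilon$ for all $k\le N$, where $\Lambda_k=\log P_k(1)$.*

*Proof.* The $P_k$ are real rational functions, and $P_k(1)$ is nondecreasing in $k$. For $i\le k$ define

$$\delta_{ki}=\Lambda_k-\Lambda_i,\qquad d_{ki}=\min(\delta_{ki},1),\qquad u_{ki}=w_{ki}e^{-\delta_{ki}},\qquad a_k=\sum_{i\le k}u_{ki}.$$

Evaluating (3.5) at $1$ gives $\Lambda_{k+1}-\Lambda_k=\log(1+a_k)$. We measure the deformation of the pulse by

$$\kappa_k=a_k^2+\sum_{i\le k}u_{ki}(d_{ki}+\varepsilon_i),\qquad K_k=\sum_{l<k}\kappa_l.$$

The functions $f_k=e^{-\lambda\Lambda_k}P_k$ satisfy $f_0=1$, $f_k(1)=1$ and

$$\begin{aligned}(1+a_k)^\lambda(f_{k+1}-f_k)={}&\sum_{i\le k}u_{ki}\big[\ell_ie^{-(\lambda-1)\delta_{ki}}f_i-\lambda f_k\big]\\&-\big[(1+a_k)^\lambda-1-\lambda a_k\big]f_k.\end{aligned}\tag{3.6}$$

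Fix $j\le N$. In Steps 1–3 we assume that $K:=K_j\le\bar K$, where $\bar K\le1$ is a small absolute constant. Sums run over $i\le k<j$. Note that

$$a_k\le\sqrt K,\qquad a_k\le2(\Lambda_{k+1}-\Lambda_k).\tag{3.7}$$

*Step 1: estimates on $\Gamma$.* For $\lambda\in\Gamma$ and $0\le a\le1$ we have

$$|(1+a)^\lambda|\ge1,\qquad|(1+a)^\lambda-1|\le2|\lambda|a,\qquad|(1+a)^\lambda-1-\lambda a|\le|\lambda|^2a^2.$$

The next Taylor remainder is at most $|\lambda|^3a^3$. Also,

$$|e^{-(\lambda-1)\delta_{ki}}|\le1,\qquad|e^{-(\lambda-1)\delta_{ki}}-1|\le|\lambda|d_{ki}.$$

Put $B_k=\max_{i\le k}|f_i(\lambda)|$. From (3.4) and (3.6) we get $|f_{k+1}-f_k|\le C|\lambda|a_kB_k$. By (3.7) and the trivial bound $|f_k-f_i|\le2B_k$, this implies

$$|f_k-f_i|\le C|\lambda|d_{ki}B_k.$$

Inserting this estimate into (3.6) improves the first bound to

$$|f_{k+1}-f_k|\le C|\lambda|^2\kappa_kB_k.\tag{3.8}$$

Hence $B_k\le\exp(C|\lambda|^2K)\le B:=e^{|\lambda|^2/2}$ if $\bar K$ is small, and

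$$|f_k-f_i|\le C|\lambda|^2B(K_k-K_i).\tag{3.9}$$

Define $E_k$ by

$$f_{k+1}-f_k=\sum_{i\le k}u_{ki}\lambda\big(e^{-(\lambda-1)\delta_{ki}}-1\big)-\tfrac12\lambda(\lambda-1)a_k^2+E_k.\tag{3.10}$$

To estimate $E_k$, replace the factor $(1+a_k)^\lambda$ on the left of (3.6) by $1$, using (3.8). On the right, replace successively $\ell_i$ by $\lambda$, $f_i$ by $f_k$, and $f_k$ by $1$, using (3.4) and (3.9). Finally replace the last bracket by its quadratic Taylor term. Since $a_k\le\sqrt K$ and $K\le\sqrt K$, we obtain on $\Gamma$

$$|E_k|\le C|\lambda|^4B\Big[\kappa_k\sqrt K+\sum_{i\le k}u_{ki}(K_k-K_i+\varepsilon_i)\Big].\tag{3.11}$$

*Step 2: two sums.* We claim that

$$\sum_{k,i}u_{ki}(K_k-K_i)\le5K^{3/2},\qquad\sum_{k,i}u_{ki}\varepsilon_i\le3\varepsilon\sqrt K.\tag{3.12}$$

If $\delta_{ki}\ge\sqrt K$, then $K_k-K_i\le\sqrt K\,d_{ki}$. These terms contribute at most $K^{3/2}$ to the first sum. For the other terms, expand $K_k-K_i=\sum_{i\le l<k}\kappa_l$. By (3.7), they contribute at most

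$$\sum_{l<j}\kappa_l\sum_{\substack{l<k<j\\ \Lambda_k-\Lambda_l<\sqrt K}}a_k\le4K^{3/2}.$$

In the second sum, the terms with $\delta_{ki}>1$ contribute at most $\varepsilon K$. For the others, put $U_i=\sum_{k:\,\delta_{ki}\le1}u_{ki}$. Since $\sum_{l=i}^ku_{li}\le2\delta_{ki}+a_k$,

$$\sum_iU_i^2\le2\sum_{k,i}u_{ki}(2d_{ki}+a_k)\le4K.$$

The Cauchy–Schwarz inequality gives $\sum_iU_i\varepsilon_i\le2\varepsilon\sqrt K$. This proves (3.12).

*Step 3: deformation increases the norm.* Equation (3.10) shows that $E_k(1)=0$, so (3.2) applies to $E_k$. We have $\mathcal I[\lambda]=0$ and $\mathcal I[\lambda e^{-\lambda t}]=-\varphi'(t)$. Summing (3.10) and using (3.11) and (3.12), we find

$$\mathcal I[f_j]\ge1-\sum_{k,i}u_{ki}e^{\delta_{ki}}\varphi'(\delta_{ki})+\frac12\Big(\int\omega^2\psi\,d\omega\Big)\sum_ka_k^2-C\big(K^{3/2}+\varepsilon\sqrt K\big).$$

By (3.1) and (3.12), the two middle terms total at least $c(K-3\varepsilon\sqrt K)$. Fix $\bar K$ small enough to absorb the term $K^{3/2}$. Then

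$$1\ge\langle P_j,e^{\lambda\Lambda_j}\rangle=\mathcal I[f_j]\ge1+cK-C\varepsilon\sqrt K.\tag{3.13}$$

Thus $K_j\le\bar K$ implies $K_j\le C\varepsilon^2$. Choose $\bar\varepsilon$ so that this last bound is at most $\bar K/2$.

*Step 4: removal of the smallness assumption.* Suppose that $j$ is the first index with $K_j>\bar K$. Multiply all the weights $w_{j-1,i}$ by a common factor in $(0,1)$, chosen so that $K_j=\bar K$. The new $P_j$ is a convex combination of $P_{j-1}$ and the old $P_j$, so its norm is at most $1$. Step 3 then gives $K_j\le\bar K/2$, a contradiction.

Consequently (3.13) holds for every $j\le N$, and

$$\|P_j-e^{\lambda\Lambda_j}\|^2\le2-2\mathcal I[f_j]\le C\varepsilon\sqrt{K_j}\le C\varepsilon^2.\qquad□$$

Next we relate closeness to the pulse to the size of the residual. Define $d>0$ by $4d^2=\int_{|\omega|\ge1}\psi\,d\omega$. For $|\omega|\ge1$ we have $|g_i(\mathrm i\omega)|\ge|\omega|/(2+|\omega|)\ge1/3$. Therefore, for real $\Lambda$,

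$$\|f-e^{\lambda\Lambda}\|\le d\quad\Longrightarrow\quad\|g_if\|\ge d/3.\tag{3.14}$$

From now on, $\varepsilon$ is a sufficiently small absolute constant.

To pass to finite dimension, consider the subspace

$$V=\Big\{q(\lambda)\Big/\prod_{i<N}\big(1-b_i(\lambda-s)\big)\ \Big|\ q\text{ a real polynomial},\ \deg q\le N\Big\}$$

of $\mathcal H$. It has dimension $N+1$, and we identify it isometrically with a subspace of $R^n$. For $f\in V$, let $Af$ be the orthogonal projection in $\mathcal H$ of $-\lambda f$ onto $V$. Put $A=0$ on the orthogonal complement of $V$ in $R^n$. Then $A$ is skew-symmetric, and

$$T_V=(sI+A)/\tau$$

is strongly monotone with zero $0$.

If $P_0,\dots,P_k$ obey (3.5) and $k<N$, then $P_k$ is bounded at infinity, and its denominator divides $\prod_{i<k}(1-b_i(\lambda-s))$. Hence both $p=P_k/(1-b_k(\lambda-s))$ and $\lambda p$ belong to $V$. It follows that (3.3) is also the exact Euclidean prediction of $T_V$ at $P_k$.

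**Theorem 3.1.** *Let $n\ge N+1$, let $h$ satisfy Assumption 1.1, and let $\beta_0,\dots,\beta_{N-1}>0$. There are a linear monotone operator $T$ with a unique zero $x^*$ and a point $x^0\ne x^*$ such that every contraction method with exact predictions satisfies*

$$\min_{k<N}\|v^k\|\ge c\left(\frac{\mu D_h(x^*,x^0)}{\sum_{k<N}\beta_k^2}\right)^{1/2}.\tag{3.15}$$

*The constant $c>0$ is absolute.*

*Proof.* Consider first the Euclidean case. Take $T=T_V$ and $x^0=1\in V$. By Lemma 2.1 and induction, $P_k=x^k$ satisfies (3.5). Lemma 3.1 and (3.14) give $\|v^k\|\ge d/(3\tau)$, which is (3.15).

For a general $h$, subtract an affine function and make a linear change of variables so that $h(0)=0$, $\nabla h(0)=0$ and $\nabla^2h(0)=I$. Operator values are transformed dually. This preserves monotonicity and Bregman distances, and the original residual is at least $\sqrt\mu$ times the new one.

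Take $T=T_V$ and $x^0=r\cdot1$. We claim that, for all sufficiently small $r>0$, every contraction method satisfies $\min_{k<N}\|v^k\|\ge rd/(4\tau)$. This suffices, because $D_h(0,x^0)\le r^2$ for small $r$.

Suppose that the claim fails along a sequence of runs with $r\to0$. The vectors $x^k/r$ are bounded because $D_h(0,x^k)\le D_h(0,x^0)$. The vectors $\tilde x^k/r$ are bounded by (1.1) and strong convexity. Pass to a subsequence on which all these vectors converge, and let $P_k=\lim x^k/r$. Since $\nabla h(x)=x+o(\|x\|)$, we have $\|P_k\|\le1$, and $(\tilde x^k/r,v^k/r)$ tends to the exact Euclidean prediction at $P_k$.

We verify (3.5) by induction. If it holds for $P_0,\dots,P_k$, then $-v^i/r\to g_iP_i/\tau$ for $i\le k$. Consider the linear functional on $R^n$ that projects onto $V$ and evaluates at $\lambda=1$. It is strictly positive on each $g_iP_i$. Applying it to (2.1) divided by $r$ shows that the weights $\alpha_{ki}$ remain bounded. A further subsequence gives (3.5) for $P_{k+1}$.

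Lemma 3.1 and (3.14) now give $\lim\|v^k\|/r\ge d/(3\tau)$ for every $k<N$, a contradiction. □

**Remark 3.1.** The exact iteration $x^{k+1}=\tilde x^k$ satisfies $\Theta_k(x^*)\ge D_h(\tilde x^k,x^k)\ge\beta_k^2\|v^k\|^2/(2L)$. Hence

$$\min_{k<N}\|v^k\|^2\le 2LD_h(x^*,x^0)\Big/\sum_{k<N}\beta_k^2.$$

So the best correction improves on no correction by at most a factor $O(\sqrt{L/\mu})$ in the worst case. For a nonquadratic kernel, the starting point in Theorem 3.1 is taken close to $x^*$.

**Remark 3.2.** The dimension must grow with $N$. In the Euclidean case with exact predictions, let $x^{k+1}$ be the projection of $x^k$ onto $C_k$. Then $\|x^l-x^{k+1}\|\le\|x^l-x^k\|$ for $l>k$. By [7], the length of such a self-contracted sequence is at most its diameter times a constant depending only on $n$. Since $\|x^{k+1}-x^k\|\ge\beta_k\|v^k\|$, this method has best residual $O_n(\|x^0-x^*\|/\sum_{k<N}\beta_k)$.

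Averaging is effective for linear operators, so Theorem 3.1 leaves open whether a better point could be computed at the end of the run. The next theorem excludes this.

**Theorem 3.2.** *Consider the Euclidean case with $\beta_k=\beta$ and $n\ge N+4$. Let a deterministic contraction method make $N$ exact predictions and then output a point $\hat x$, which may be any function of the observed data. There are a maximal monotone $T$, a zero $x^*$ and a point $x^0\ne x^*$ for which*

$$\|\hat x-J_{\beta T}(\hat x)\|\ge c\,\frac{\|x^0-x^*\|}{\sqrt N}.$$

*Proof.* Here all $b_i$ equal $b=s$, and all $g_i$ equal one function $g$. Run the method on $T_V$ from $x^0=1$. Write $\hat x=f+y$ with $f\in V$ and $y\perp V$.

Let $V'\subset\mathcal H$ be spanned by $V$ and $f/(1-b(\lambda-s))$. Extend the identification of $V$ to an isometric embedding of $V'$ into $R^n$ that is orthogonal to $y$. Define $T_{V'}$ in the same way as $T_V$. It produces the same run. Let $(\hat p,\hat v)$ be its exact prediction at $\hat x$. The component of $\hat v$ in $V'$ is $-gf/\tau$.

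If $\beta\|\hat v\|\ge bd/3$, take $T=T_{V'}$. Otherwise (3.14) and Lemma 3.1 give $\|\hat x-x^k\|\ge d-C\varepsilon$ for all $k<N$. On the imaginary axis we have $b|g|\le\min\{1,b(s+|\omega|)\}$. Together with Lemma 3.1 this gives

$$\|x^k-\tilde x^k\|=b\|gP_k\|\le C\varepsilon.$$

Also $\|\hat x-\hat p\|<bd/3$. Since $\varepsilon$ is small, $\|\hat p-\tilde x^k\|\ge d/2$ for all $k<N$.

Choose $z$ orthogonal to $V'$ and $y$, with $\|z\|=bd/2$. Consider the pairs

$$(\tilde x^k,v^k)\quad(k<N),\qquad(\hat p+z,\ \hat v-z/\beta),\qquad(z,0).$$

They form a monotone set. Indeed, since $s/\tau=b^2/\beta$,

$$\langle\hat v-z/\beta-v^k,\ \hat p+z-\tilde x^k\rangle=\frac{b^2\|\hat p-\tilde x^k\|^2-\|z\|^2}{\beta}\ge0.$$

The conditions involving $(z,0)$ reduce to $\langle v^k,\tilde x^k\rangle\ge0$ and $\langle\hat v,\hat p\rangle\ge0$.

Let $T$ be a maximal extension of this set. The method has the same run and the same output on $T$, but now $J_{\beta T}(\hat x)=\hat p+z$. Hence $\|\hat x-J_{\beta T}(\hat x)\|\ge\|z\|=bd/2$, while the zero $z$ satisfies $\|x^0-z\|\le2$. As $b=\varepsilon/(2\sqrt N)$, the assertion follows in both cases. □

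## 4. Convergence rate with restarts

In this section we consider the Euclidean case with $\beta_k=\beta$. Replacing $T$ by $\beta T$, we take $\beta=1$. A *relaxed step* is a correction

$$x^{k+1}=x^k-\alpha_kv^k,\qquad 0\le\alpha_k\le2.\tag{4.1}$$

Any other choice of $x^{k+1}$ is a *restart*. An *ordinary step* is a prediction (1.1) followed by (4.1) with $\alpha_k=1$, as in [18].

Given integers $M\ge1$ and $m\ge0$, put $\theta=1-\eta^2$ and

$$H_j=2^{-18}\theta^2\,16^{-j}M^{\,1-2^{j-m-1}},\qquad M_j=\lceil2^{-j}M\rceil,\qquad W_j=\lceil2^{j+5}H_j/\theta\rceil.$$

Note that $W_j\le M_j$.

**Algorithm 4.1.** *Start at $x^0$ with $j=0$.*

1. *If $H_j<\sqrt M$, take $M$ ordinary steps, return the pair with the smallest residual, and stop.*
2. *Otherwise take $2M_j$ ordinary steps. Among the first $M_j$ windows of $W_j$ consecutive pairs of this stage, choose one with the smallest defect* (2.2).
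3. *Restart at the mean $\bar x$ of that window, increase $j$ by one, and go to 1.*

The choice of the window quantifies an idea from Baillon's ergodic theorem [3]: distances between shifted parts of an orbit cannot keep decreasing, so some part of the orbit moves almost isometrically.

**Theorem 4.1.** *Let $\|x^0-x^*\|\le R$ for a zero $x^*$ of $T$, where $R>0$. For any errors allowed by* (1.1), *Algorithm 4.1 makes at most $9M$ predictions and at most $m$ restarts. It returns $(\tilde x,v)\in T$ with*

$$\|v\|\le\frac{2^{21}}{(1-\eta^2)^3}\,R\,M^{-1+2^{-m-1}}.$$

*Proof.* Since $H_m<\sqrt M$, there are at most $m$ restarts. Whenever step 2 is executed, $2^{-j}M\ge H_j\ge1$, so $M_j\le2^{1-j}M$. The number of predictions is therefore at most $8M+M$.

Put $\rho=R/H_0$ and $\rho_j=(1-2^{-j})\rho$. We prove by induction that the starting point $x$ of stage $j$ satisfies

$$\|x-z\|\le\rho H_j,\qquad\|u\|\le\rho_j\qquad\text{for some }(z,u)\in T.\tag{4.2}$$

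For $j=0$, take $(z,u)=(x^*,0)$.

Assume (4.2), and number the iterates of stage $j$ from $0$. Put $H=\max\{H_j,\sqrt M\}$ and $r_k=\|x^k-\tilde x^k\|$. Let $z^k$ be the exact proximal point sequence starting at $z$. By monotonicity, all its steps have length at most $\|u\|\le\rho_j$. Lemma 2.2 gives

$$\|x^{k+1}-z^{k+1}\|^2-\|x^k-z^k\|^2\le-\theta r_k^2+2\rho r_k\le-\frac\theta2r_k^2+\frac{2\rho^2}\theta.$$

A stage has at most $2M$ steps. With $Q=3\rho H/\theta$, summation yields

$$\|x^k-z^k\|\le Q,\qquad\sum_kr_k^2\le\frac{10\rho^2H^2}{\theta^2}\le2Q^2.\tag{4.3}$$

Suppose that the stage is not the last one. Then $H=H_j$, and $W=W_j$ satisfies $2Q/W\le2^{-j-2}\rho$. By (4.3),

$$\|x^{k+l}-x^k\|\le l\rho_j+2Q\le W\rho\qquad(l\le W).$$

The window starting at $k$ has $\bar v=(x^k-x^{k+W})/W$. Hence every window satisfies

$$\|\bar v\|\le\rho_j+2^{-j-2}\rho.\tag{4.4}$$

For $1\le l<W$, apply Lemma 2.2 to steps $k$ and $k+l$, and sum over all such pairs in the stage. We obtain

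$$2\sum_k\langle v^{k+l}-v^k,\tilde x^{k+l}-\tilde x^k\rangle\le\|x^l-x^0\|^2+4\sum_k\|e^k\|^2\le W^2\rho^2+8Q^2\le2W^2\rho^2.$$

All the inner products are nonnegative. There are fewer than $W$ values of $l$, and each pair occurs in at most $W$ windows. Thus the defects of the $M_j$ windows sum to at most $W^2\rho^2$. Since $W\le2^{j+6}H_j/\theta$, the selected window has

$$\chi\le\frac{W^2\rho^2}{M_j}\le\frac{2^{12}\,8^j\rho^2H_j^2}{\theta^2M}.$$

Apply Lemma 2.3 with $\Delta=2^{-j-2}\rho$. By (4.4), it gives $(z',u')\in T$ with $\|u'\|\le\rho_{j+1}$ and

$$\|z'-\bar x\|\le\frac{2^{14}\,16^j\rho H_j^2}{\theta^2M}=\rho H_{j+1}.$$

This completes the induction.

In the last stage $H=\sqrt M$, so (4.3) gives $\min_kr_k\le\sqrt{10}\,\rho/\theta$. Since $\|v^k\|\le(1+\eta)r_k$, the returned residual is at most $8\rho/\theta$. This is the stated bound. □

We now show that no choice of the restart points gives a better exponent. The proof uses a resisting oracle in the sense of [15]. It builds a chain of planar rotations, each of which is hidden near the centres of the preceding ones.

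**Theorem 4.2.** *Let $R>0$, $N^{2^{-m-1}}\ge32^{m+1}$ and $n\ge N+2m+2$. Consider a deterministic method that makes $N$ exact predictions and uses relaxed steps, except for at most $m$ restarts. The relaxation factors, restart times and restart points may depend on all the observed data. Then there is a maximal monotone $T$ with a zero $x^*$ such that $\|x^0-x^*\|\le R$ and*

$$\min_{k<N}\|v^k\|\ge256^{-m-1}R\,N^{-1+2^{-m-1}}.$$

*Proof.* Take $x^0=0$. We construct the nonexpansive map $S=2J_T-I$. In terms of $S$, we have $v^k=(x^k-Sx^k)/2$, and a relaxed step selects a point of the segment $[x^k,Sx^k]$.

*Step 1: the rotations.* For $0\le j\le m$ put

$$\gamma=32^{-m-1},\qquad H_j=\frac N\gamma\Big(\frac\gamma{\sqrt N}\Big)^{2^{j-m}},\qquad\rho=\frac R{\sqrt{m+1}\,H_0},\qquad R_j=\rho H_j.$$

The assumption on $N$ gives

$$\sqrt N=H_m\le\dots\le H_0\le\gamma^{-1}N^{1-2^{-m-1}}\le N,\qquad H_j=\gamma H_{j-1}^2/N.\tag{4.5}$$

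Level $j$ will occupy a plane $E_j$, identified with the complex numbers. The planes will be mutually orthogonal, and $y_j$ denotes the component of $x$ in $E_j$. Choose $c_j\in E_j$ with $|c_j|=R_j$, and let $\Pi_j$ be the projection onto the disc of radius $R_j$ about $0$. With $q=1-1/(4N)$, define

$$U_j(y)=c_j+qe^{\mathrm i/H_j}\Pi_j(y-c_j),\qquad a_j(x)=\min\{1,|y_j-c_j|/R_j\}.$$

The component of $y_j-U_j(y_j)$ perpendicular to $y_j-c_j$ shows that

$$|y_j-U_j(y_j)|\ge q\sin(1/H_j)R_ja_j(x)\ge\rho\,a_j(x)/2.\tag{4.6}$$

Moving $y_j$ to a point of $[y_j,U_j(y_j)]$ does not increase $a_j$. Projection onto the bisector of the angle at $c_j$ shows that it multiplies $a_j$ by at least

$$q\cos\frac1{2H_j}\ge1-\frac3{8N}.$$

So $N$ such moves leave $a_j$ at least half as large as before.

*Step 2: the gates.* The map $U_j$ is $q$-Lipschitz. It satisfies $|U_j|\le2R_j$ and, since $H_j\le N$, also $|U_j(0)|\le2\rho$. Hence

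$$|U_j(y)|^2-q^2|y|^2\le2|U_j(y)|\big(|U_j(y)|-q|y|\big)\le8\rho^2H_j=:\sigma_j^2.$$

By Kirszbraun's theorem there is a map $G_j:E_j\times R\to E_j$ with $G_j(0,0)=0$, $G_j(y,\sigma_j)=U_j(y)$ and

$$|G_j(y,\xi)-G_j(y',\xi')|^2\le q^2|y-y'|^2+|\xi-\xi'|^2.$$

For $j\ge1$ and a threshold $t_j\ge4^{-m}$, put

$$\xi_j(x)=\sigma_j\min\Big\{1,\ \Big(2-t_j^{-1}\max_{i<j}a_i(x)\Big)_+\Big\}.$$

When the levels $0,\dots,p$ are present, define

$$Sx=U_0(y_0)+\sum_{j=1}^pG_j(y_j,\xi_j(x)).$$

By (4.5), the squared Lipschitz constants of the $\xi_j$ sum to at most

$$\sum_{j=1}^p\frac{16^m\sigma_j^2}{R_{j-1}^2}\le\frac{8m\,16^m\gamma}N\le\frac1{4N}\le1-q^2.$$

Thus $S$ is nonexpansive. It fixes the point $c_0+\dots+c_p$, whose norm is at most $R$.

*Step 3: the run.* Phase $0$ starts at $x^0$, and phase $l\ge1$ starts at the $l$-th restart. Initially only level $0$ is present, and $a_0(x^0)=1$. We maintain the following property: every iterate up to the end of phase $l$ satisfies

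$$\max_{i\le p}a_i\ge4^{-l}/2,\tag{4.7}$$

where $p$ is the last level present in that phase.

Let $x$ start phase $l\ge1$. If $\max_{i\le p}a_i(x)<4^{-l}$, add level $p+1$ with threshold $t_{p+1}=4^{-l}$. Choose its plane orthogonal to the existing planes, to $x$ and to all earlier iterates. The bound on $n$ allows this. At each earlier iterate we have $y_{p+1}=0$, and (4.7) for phase $l-1$ gives $\xi_{p+1}=0$. Hence no earlier prediction changes. Moreover $a_{p+1}(x)=1$.

At the start of any phase $l$, including $l=0$, there is therefore a least index $i$ with $a_i\ge4^{-l}$. All thresholds in use are at least $4^{-l}$. So the components of $S$ at the levels $j\le i$ equal $U_j$. By Step 1, the numbers $a_j$ with $j<i$ do not increase under a relaxed step. These components therefore keep this form throughout the phase, and $a_i\ge4^{-l}/2$ throughout the phase. This proves (4.7).

By (4.6), every prediction has $\|v^k\|\ge4^{-m}\rho/8$. The assertion follows from (4.5) and the inequality $8\cdot4^m\sqrt{m+1}\le8^{m+1}$. □

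**Corollary 4.1.** *For deterministic Euclidean methods consisting of relaxed steps and restarts, the least number of restarts that permits a dimension-free bound $\min_{k<N}\|v^k\|=O(R/N)$ is $(1+o(1))\log_2\log_2N$.*

*Proof.* For sufficiency, take $M=\lfloor N/9\rfloor$ and $m=\lceil\log_2\log_2N\rceil$ in Theorem 4.1. Then $M^{2^{-m-1}}\le\sqrt2$.

For necessity, fix $0<\delta<1$ and let $m=\lfloor(1-\delta)\log_2\log_2N\rfloor$. Then

$$256^{-m-1}N^{2^{-m-1}}\ge\frac{2^{(\log_2N)^\delta/2}}{256(\log_2N)^8}\to\infty.$$

So Theorem 4.2 applies for large $N$, and it excludes a bound $O(R/N)$ with at most $m$ restarts. □

## 5. Two methods for application

**Method 1.** (Monotone variational inequalities) Let $F:R^n\to R^n$ be monotone and $L_F$-Lipschitz, let $\Omega$ be closed and convex, and let $T=F+N_\Omega$ have a zero within distance $R$ of $x^0$. With $\beta=1/(2L_F)$, put

$$\tilde x^k=P_\Omega[x^k-\beta F(x^k)],\qquad v^k=F(\tilde x^k)-F(x^k)+\frac{x^k-\tilde x^k}\beta.$$

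Then $v^k\in T(\tilde x^k)$, and (1.1) holds with $\eta=1/2$. The ordinary step $x^{k+1}=x^k-\beta v^k$ is Tseng's method [19]. By Theorem 4.1, one restart gives the residual $O(L_FRN^{-3/4})$ within $N$ projections, and $\lceil\log_2\log_2N\rceil$ restarts give $O(L_FR/N)$. The value of $R$ need not be known.

**Method 2.** (Fixed points) Let $S$ be nonexpansive with a fixed point within distance $R$ of $x^0$. One evaluation of $S$ is an exact prediction, with

$$\tilde x^k=\tfrac12(x^k+Sx^k),\qquad v^k=\tfrac12(x^k-Sx^k).$$

The ordinary step is the Krasnosel'skii–Mann iteration, and Theorems 4.1 and 4.2 give its optimal exponent with $m$ restarts.

Theorem 3.2 has the following meaning here. Suppose that the evaluation points of a deterministic algorithm are Fejér monotone with respect to the fixed points of every nonexpansive map. Then, in dimension at least $N+4$, its output after $N$ evaluations has worst-case residual $\|\hat x-S\hat x\|\ge cR/\sqrt N$. The Krasnosel'skii–Mann iteration is therefore optimal in this whole class, up to an absolute factor.

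## 6. Concluding remarks

A correction that never increases the Bregman distance to any solution cannot improve the dimension-free residual order of the proximal point algorithm. This holds for every choice of directions, step lengths and memory, and for every kernel satisfying Assumption 1.1. In the Euclidean case, each restart at a suitable average halves the gap between the current exponent and the optimal exponent $1$, and a constant relative error tolerance changes only the constant.

Two questions remain open. We do not know whether the exponents of Theorem 4.2 remain optimal for $m\ge1$ when the steps between restarts may be arbitrary contraction steps with memory. We also do not know whether Theorem 4.1 extends to nonquadratic kernels.
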